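\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\mb}{\bar{m}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\tr}{\operatorname{tr}}

\title{Meeting times of coupled P\'olya-Gamma Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased Markov chain Monte Carlo requires two coupled chains to meet. For Gibbs samplers, the standard recipe is to couple each conditional update maximally. When Jacob, O'Leary and Atchad\'e applied it to the P\'olya-Gamma sampler for logistic regression, the number of matched latent variables settled on a plateau before the chains met. We determine the height of this plateau and the time needed to leave it, for $n$ observations and $p$ Gaussian covariates. Under their coupling, of the order of $\sqrt{np}$ variables stay unmatched, and the meeting time is $\exp\{(\Lambda_1+o(1))p\}$. The best possible coupling of the coefficient update leaves of the order of $p$ variables unmatched, and gives a meeting time of $\exp\{(\Lambda_2+o(1))p^2/n\}$. We identify both constants. Thus maximal couplings of the latent variables are efficient only if $n$ exceeds $p^2$, up to logarithmic factors. The sampler is not at fault: with common random numbers the chains meet in $O(\log n)$ iterations.
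\end{abstract}

\section{Introduction}

Couplings of Markov chains are used to remove the bias of Markov chain Monte Carlo (MCMC) estimators \citep{GR,JOA} and to assess convergence \citep{Johnson,BJV}. Two copies of a chain are run until they meet, so the cost is at least the meeting time. That time depends on the coupling as well as on the sampler, and from a long run alone one cannot tell which of the two is responsible.

For Gibbs samplers, \citet{JOA} couple every conditional update maximally. Their supplementary materials treat the P\'olya-Gamma sampler of \citet{PSW}, which alternates between $n$ latent variables and $p$ regression coefficients. They prove that the meeting time has geometric tails, with unspecified constants. They also report that the number of matched latent variables climbs quickly to a plateau, short of $n$, from which the chains eventually meet. In this paper we ask where that plateau lies and how long it lasts.

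The answer involves two separate obstacles. The first is that a failed attempt to match the coefficients gives them independent noise. This makes the meeting time exponential in $p$, at a rate that we compute from the fraction of missing information. The second obstacle survives every repair of the first. A maximal coupling turns a small difference between two distributions into a rare but large difference between two draws. In high dimension these rare events sustain each other, and no coupling of the coefficient update can meet in fewer than $\exp\{(\Lambda_2-o(1))p^2/n\}$ iterations. A reflection coupling attains the constant $\Lambda_2$.

The P\'olya-Gamma sampler is uniformly ergodic \citep{CH}, and polynomial bounds on its mixing time are available \citep{LZ}. Poor scaling of maximal couplings has been seen numerically, for random walk Metropolis in \citet{JOA} and for shrinkage priors in \citet{BBJJ}. The latter article proposes to bring the chains close with common random numbers before trying to match them. \citet{CPZ} bound the meeting times of such couplings from above for Gaussian targets, \citet{PS} obtain high-dimensional limits for coupled random walk Metropolis chains, and efficiency bounds under contractivity appear in \citet{Eff}. To our knowledge, neither lower bounds nor exact rates were known for the meeting times of a coupled data augmentation sampler, and the threshold $n=p^2$ had not been noticed.

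We borrow several ideas. The link between data augmentation and the fraction of missing information is classical \citep{LWK,SR}. Self-sustaining disagreement between coupled copies is known in physics as damage spreading \citep{DW}. The constant $\Lambda_2$ is a quasi-potential in the sense of \citet{FW}.

In Section~\ref{sec:setup} we describe the coupled chains and explain the plateau informally. Section~\ref{sec:results} contains the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the appendix.

\section{Coupled P\'olya-Gamma chains}\label{sec:setup}

\subsection{Sampler and coupling}

Consider the logistic regression of $y\in\{0,1\}^n$ on covariates $x_1,\dots,x_n\in\mathbb{R}^p$, which form the rows of a matrix $X$. The prior on $\beta$ is $\mathcal{N}(0,B)$ and the posterior is denoted by $\Pi$. We write $\sigma(c)=1/(1+e^{-c})$. The distribution $\PG(c)$ is the law of
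\begin{equation}\label{eq:series}
\sum_{k\ge1}\frac{E_k}{2\pi^2(k-1/2)^2+c^2/2},
\end{equation}
where the $E_k$ are independent standard Exponential variables. Its density with respect to $\PG(0)$ is $w\mapsto\cosh(c/2)e^{-c^2w/2}$, and its mean is $m(c)=(\sigma(c)-1/2)/c$ \citep{PSW}. The sampler draws $W_i\sim\PG(x_i^T\beta)$ independently for $i=1,\dots,n$, and then $\beta\sim\mathcal{N}(\mu,\Sigma)$, where
\[
Q=X^T\mathrm{diag}(W)X+B^{-1},\qquad \Sigma=Q^{-1},\qquad \mu=\Sigma X^T(y-\tfrac12).
\]

The \emph{standard maximal coupling} of two densities $\varphi$ and $\varphi'$ is Algorithm~2 of \citet{JOA}. It returns equal values with probability $\int\min(\varphi,\varphi')$, which we call the overlap. Otherwise it returns independent values with densities proportional to $(\varphi-\varphi')_+$ and $(\varphi'-\varphi)_+$. Using primes for the second chain, we study coupled iterations of the following form.
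\begin{enumerate}
\item \emph{Latent update.} Independently over $i$, draw $(W_{t,i},W'_{t,i})$ from the standard maximal coupling of $\PG(x_i^T\beta_{t-1})$ and $\PG(x_i^T\beta'_{t-1})$.
\item \emph{Coefficient update.} Draw $(\beta_t,\beta'_t)$ from a coupling of $\mathcal{N}(\mu_t,\Sigma_t)$ and $\mathcal{N}(\mu'_t,\Sigma'_t)$. This coupling may depend on the data and on everything generated so far.
\end{enumerate}
\citet{JOA} use the standard maximal coupling in step 2 as well. We are interested in
\[
\tau=\inf\{t\geq 1:\beta_t=\beta'_t\},\qquad U_t=\#\{i:W_{t,i}\neq W'_{t,i}\}.
\]

\subsection{High-dimensional setting}

\begin{assumption}\label{as:data}
The $x_i$ are independent $\mathcal{N}(0,I_p)$ vectors. Given $X$, the $y_i$ are independent Bernoulli variables with means $\sigma(x_i^T\bs)$, where $|\bs|=\gamma$ for a fixed $\gamma>0$. The prior satisfies $\|B^{-1}\|\le p$.
\end{assumption}

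\begin{assumption}\label{as:size}
We let $p\to\infty$ with $p^{1+\varepsilon}\le n\le p^{1/\varepsilon}$, for a fixed $\varepsilon\in(0,1/2)$.
\end{assumption}

\begin{assumption}\label{as:start}
The initial states $\beta_0$ and $\beta'_0$ are independent draws from $\Pi$.
\end{assumption}

Assumption~\ref{as:start} removes burn-in from the picture. Under it, the unit lag between the chains in \citet{JOA} only changes the meeting time by a bounded amount. Probabilities in Section~\ref{sec:results} refer jointly to the data and the chains.

The results involve constants that depend only on $\gamma$. For $W\sim\PG(c)$ and $V=W-m(c)$, put
\[
a(c)=\tfrac12\E|V|,\qquad \psi(c)=\E|V|^3+2\,\E[V_+^2]\,\E[V_-^2]/a(c).
\]
With $\eta\sim\mathcal{N}(0,\gamma^2)$, define
\begin{gather*}
\mb=\E[m(\eta)],\qquad \rho=1-\E[\sigma'(\eta)]/\mb,\qquad \kappa=\sqrt{2/\pi}\;\E[|\eta|a(\eta)],\\
b=\sqrt{2/\pi}\;\E[|\eta|^3\psi(\eta)]/\mb^2,\qquad k_\star=b/(1-\rho^2).
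\end{gather*}
Since $m(c)-\sigma'(c)=-cm'(c)>0$ for $c\ne0$, we have $\rho\in(0,1)$. This number is the fraction of missing information in the directions orthogonal to $\bs$.

\subsection{Origin of the plateau}

We start with an informal calculation. Write $\Delta=\beta-\beta'$, $K=n|\Delta|$ and $\eta_i=x_i^T\bs$, and take $\Delta$ orthogonal to $\bs$. The $i$-th pair of latent variables fails to match with probability about $a(\eta_i)|\eta_i||x_i^T\Delta|$, so that $U\approx\kappa K$. Moreover
\[
n\mb(\mu-\mu')\approx\sum_{i=1}^n(W'_i-W_i)\eta_ix_i .
\]
The mean of this sum is about $n\mb\rho\Delta$, which is the contraction of the sampler. But the sum has about $\kappa K$ nonzero terms, which are nearly orthogonal and have lengths of order $\sqrt p$, however small $\Delta$ is. This leads to
\begin{equation}\label{eq:heur}
n^2|\mu-\mu'|^2\approx\rho^2K^2+bpK .
\end{equation}
The last term is linear in $K$, so it dominates when the chains are close.

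Suppose that the coefficient update adds nothing to the distance. Then $k=K/(k_\star p)$ follows the map
\[
f(k)=\sqrt{\rho^2k^2+(1-\rho^2)k},
\]
for which $0$ is repelling and $1$ is attracting. At $k=1$ the two conditional means are of the order of $p/\sqrt n$ standard deviations apart, which points to a threshold at $n=p^2$. If instead the coefficients receive independent noise, about $2np/\mb$ is added to \eqref{eq:heur}, and the fixed point moves up to the order of $\sqrt{np}$.

\section{Plateau and meeting times}\label{sec:results}

Assumptions~\ref{as:data}--\ref{as:start} are in force throughout. Statements about $U_t$ concern deterministic sequences of times $t$.

\subsection{Maximal coupling of both updates}

Our first result concerns the coupling used by \citet{JOA}.

\begin{prop}\label{prop:one}
Suppose that the coefficient update uses the standard maximal coupling. Then, in probability,
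\[
\frac{\log\tau}{p}\longrightarrow\Lambda_1=\frac12\log\frac{2-\rho^2}{2-2\rho^2}.
\]
If $\log^2n\le t\le e^{\lambda p}$ for some $\lambda<\Lambda_1$, then $U_t/\sqrt{np}\to\kappa\sqrt{2/(\mb(1-\rho^2))}$ in probability.
\end{prop}

On the plateau the proportion of matched latent variables tends to one, and yet the meeting is exponentially far away. The rate $\Lambda_1$ does not improve with $n$. For weak signals it is small, since $\rho\sim\gamma^2/6$ and $\Lambda_1\sim\gamma^4/144$ as $\gamma\to0$. The exponential growth can therefore go unnoticed with a few dozen covariates.

\subsection{Optimal coupling of the coefficient update}

For random walk Metropolis, \citet{JOA} obtain much shorter meeting times by reflecting the Gaussian noise, following \citet{BEZ}. Here the two covariance matrices differ, so we mix reflections with occasional attempts to meet, in the manner of \citet{HJ}. With probability $1/\log^2n$ we use the standard maximal coupling. Otherwise we draw $Z\sim\mathcal{N}(0,I_p)$ and set
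\begin{equation}\label{eq:refl}
\beta=\mu+\Sigma^{1/2}Z,\qquad \beta'=\mu'+\Sigma'^{1/2}\{Z-2(e^TZ)e\},\qquad e=\frac{\mu-\mu'}{|\mu-\mu'|},
\end{equation}
with symmetric square roots, and $e=0$ if $\mu=\mu'$. We call this the \emph{reflection coupling}.

Define
\[
J(\rho)=\inf\sum_{j=1}^h\big(f(k_{j-1})-k_j\big)_+^2,\qquad \Lambda_2=\frac{\mb k_\star^2J(\rho)}{8},
\]
where the infimum is over $h\ge1$ and $k_0,\dots,k_h\in[0,1]$ with $k_0=1$ and $k_h=0$. Every such path crosses $1/2$, and $(1,1/2,0)$ is one of them. Hence
\[
0<\tfrac14\big(\sqrt{2-\rho^2}-1\big)^2\le J(\rho)\le\tfrac14(3-\rho^2).
\]

\begin{prop}\label{prop:two}
Let $T=p^2/n$.
\begin{enumerate}
\item[(i)] Suppose that $T\ge\log^3n$. For every coupling of the coefficient update and every $\lambda<\Lambda_2$, we have $\P(\tau\le e^{\lambda T})\to0$.
\item[(ii)] Suppose that $T\ge\log^3n$. Under the reflection coupling, $T^{-1}\log\tau\to\Lambda_2$ in probability. If $\log^2n\le t\le e^{\lambda T}$ for some $\lambda<\Lambda_2$, then $U_t/p\to\kappa k_\star$ in probability.
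\item[(iii)] Suppose that $T\le1$. Under the reflection coupling, $\tau/\log^2n$ is bounded in probability.
\end{enumerate}
\end{prop}

The plateau now consists of a fixed number $\kappa k_\star$ of unmatched variables per covariate, whatever the sample size. Since $J(\rho)<1$, it is exponentially faster to leave it in several steps than to wait there for a successful attempt.

The lower bound is not due to the independence of the residuals in the latent update. Part (i) remains true if each pair $(W_{t,i},W'_{t,i})$ follows an arbitrary maximal coupling, independently over $i$, provided that $\psi$ is replaced by $\E|V|^3$ in the definition of $b$. This is shown at the end of Section~\ref{sec:pf2}.

\subsection{Common random numbers}

Finally we check that the delay is caused by the coupling, using a two-scale construction in the style of \citet{BBJJ}. While $|\beta-\beta'|>n^{-2}$, generate $W_i$ and $W'_i$ by inversion from a common uniform variable, independently over $i$, and then use \eqref{eq:refl} with $e=0$. Otherwise use the standard maximal coupling in both updates.

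\begin{prop}\label{prop:three}
Under this coupling, $\P(\tau\le C\log n)\to1$ for a constant $C$ that depends only on $\gamma$.
\end{prop}

For example, when $n=p^{3/2}$, the three couplings of this one sampler have meeting times of orders $\exp\{(\Lambda_1+o(1))p\}$, $\exp\{(\Lambda_2+o(1))\sqrt p\}$ and at most $\log p$.

\section{Discussion}\label{sec:disc}

Maximizing the probability that each latent variable matches can delay the meeting of the chains exponentially. The effect of the latent update is governed by the mean squared difference between the two draws. This is of first order in $|\beta-\beta'|$ under any maximal coupling, and of second order under common random numbers. In practice, a high proportion of matched variables is not evidence that a meeting is near, and long meeting times under maximal couplings are not evidence of slow mixing.

Our results are asymptotic, and they assume Gaussian covariates, a well-specified model and a stationary start. They do not give numerical predictions for the German credit data used by \citet{JOA}. We have not treated $n$ proportional to $p$, nor the window $1<p^2/n<\log^3n$. The calculation behind \eqref{eq:heur} uses little about the P\'olya-Gamma family. We expect the threshold $n=p^2$ for other data augmentation samplers, but we have not proved it.

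\appendix
\section{Proofs}

\subsection{Notation and properties of the data}

Throughout, $p$ is large and $C$ denotes a constant that may change from line to line. We write $\Ot(u)$ for a quantity of norm at most $u\log^Cn$. The bounds implied by $o(\cdot)$ and $\Ot(\cdot)$ are deterministic and uniform over the states considered. Put
\[
r=\sqrt{p/n},\qquad L=\log^3n,\qquad \cC=\{\beta:|\beta-\bs|\le r\log n\}.
\]
Since $r\le p^{-\varepsilon/2}$, every positive power of $r$ absorbs logarithmic factors.

Let $v^\parallel$ and $v^\perp$ be the components of a vector $v$ parallel and orthogonal to $\bs$. With $x\sim\mathcal{N}(0,I_p)$ and $\eta=x^T\bs$, define
\[
A=\E[m(\eta)xx^T],\quad G=\E[\sigma'(\eta)xx^T],\quad R=I_p-A^{-1}G,\quad \nu(v)=\mb^{-2}\E[|\eta|^3\psi(\eta)|x^Tv|].
\]
These matrices act as scalars on the span of $\bs$ and on its orthogonal complement, and the scalars do not depend on $p$. On the complement, $A=\mb$ and $R=\rho$. Both eigenvalues of $R$ lie in $(0,1)$. The function $\nu$ is a norm with $|v|/C\le\nu(v)\le C|v|$. Conditioning on $\eta$ shows that $\nu(v)\ge b|v^\perp|$, with equality if $v^\parallel=0$.

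\begin{lemma}\label{lem:site}
If $W\sim\PG(c)$, then $\P(W>w)\le Ce^{-w}$. Let $(W,W')$ follow the standard maximal coupling of $\PG(c)$ and $\PG(c')$, and let $d=|c^2-c'^2|/2>0$. Then $\P(W\ne W')$, $|\E[W'-W]|$ and $\E[(W'-W)^2]$ are at most $Cd$. As $c,c'\to c_0$,
\[
\P(W\neq W')/d\to a(c_0),\qquad \E[(W'-W)^2]/d\to\psi(c_0),
\]
locally uniformly in $c_0$. In particular $a$ and $\psi$ are bounded.
\end{lemma}

\begin{proof}
By \eqref{eq:series}, every $\PG(c)$ is stochastically smaller than $\PG(0)$, under which $\E[e^W]<\infty$. Let $g_\theta$ be the density of $\PG(c)$ with $\theta=c^2/2$. Then $\partial_\theta g_\theta(w)=-(w-m(c))g_\theta(w)$, so that $\int(1+w^2)|g_\theta-g_{\theta'}|\le Cd$. On $\{W\neq W'\}$ the two variables have sub-probability densities $(g_\theta-g_{\theta'})_\pm$, which gives the three bounds.

By dominated convergence, $(g_\theta-g_{\theta'})/(\theta'-\theta)$ tends to $(w-m(c_0))g_{\theta_0}(w)$ in $L^1((1+w^2)dw)$. Centre $W$ and $W'$ at $m(c_0)$, expand the square, and use their independence given $\{W\ne W'\}$. This gives the limits. They are locally uniform because they hold along all sequences, and $a$ and $\psi$ are continuous.
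\end{proof}

\begin{lemma}\label{lem:data}
With probability tending to one, the data satisfy the following.
\begin{enumerate}
\item[(i)] $\|X\|\le2\sqrt n$, $\max_i|\eta_i|\le\log n$, $\sum_i\eta_i^8\le Cn$, and $|x_i|^2=(1+o(1))p$ for all $i$.
\item[(ii)] For every unit vector $u$, the $p$ largest values of $(x_i^Tu)^2$ sum to at most $16p\log n$, and each of the others is at most $16\log n$. Consequently, for all $q\in\mathbb{R}^n$,
\begin{equation}\label{eq:rip}
\Big\|\sum_iq_ix_ix_i^T\Big\|\le16\log n\,\big(p\|q\|_\infty+\|q\|_1\big).
\end{equation}
\item[(iii)] For all $\beta\in\cC$, $\sum_im(x_i^T\beta)x_ix_i^T=nA+\Ot(nr)$ and $\sum_i\sigma'(x_i^T\beta)x_ix_i^T=nG+\Ot(nr)$.
\item[(iv)] For $g(c)=|c|a(c)$ and $g(c)=|c|^3\psi(c)$, we have $n^{-1}\sum_ig(\eta_i)|x_i^Tu|=\E[g(\eta)|x^Tu|]+o(1)$ for all unit vectors $u$.
\item[(v)] $\Pi(\cC^c)\le e^{-p\log n}$.
\item[(vi)] The set $\cC_\infty=\{\beta\in\cC:\|X(\beta-\bs)\|_\infty\le r\log^2n\}$ satisfies $\Pi(\cC_\infty^c)\le1/n$.
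\end{enumerate}
\end{lemma}

\begin{proof}
An $N\times p$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt p+z$ with probability at least $1-2e^{-z^2/2}$ \citep[Corollary 5.35]{Ver}. Together with elementary tail bounds, this gives (i). For (ii), apply it with $z=2\sqrt{p\log n}$ to each of the at most $n^p$ submatrices with $p$ rows.

The empirical second moment matrix of $n\ge p$ independent copies of a vector with bounded sub-Gaussian norm is within $Cr$ of its mean, with probability at least $1-2e^{-p/C}$ \citep[Theorem 5.39 and Remark 5.40]{Ver}. This gives (iii) at $\beta=\bs$. The functions $m$ and $\sigma'$ are bounded and Lipschitz, and $\|X(\beta-\bs)\|_1\le2nr\log n$ on $\cC$. Thus \eqref{eq:rip} extends (iii) to all of $\cC$.

By symmetrization and the contraction principle \citep[Theorem 4.12]{LT}, the expected supremum of the error in (iv) is at most $4\E|n^{-1}\sum_i\epsilon_ig(\eta_i)x_i|\le Cr$, where the $\epsilon_i$ are random signs.

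For (v), let $F(z)$ be the negative log-posterior at $\bs+rz$, normalized by $F(0)=0$. The gradient of the log-posterior at $\bs$ has second moment $O(np)$, so $|\nabla F(0)|\le p\sqrt{\log n}$ with high probability. The Hessian of $F$ is at most $Cp$ everywhere. By (iii) it is at least $p/C$ for $|z|\le\log n$. Hence $F\le Cp\sqrt{\log n}$ on the unit ball, and by convexity $F(z)\ge p|z|\log n/C$ for $|z|\ge\log n$. Therefore
\[
\Pi(\cC^c)\le e^{Cp\sqrt{\log n}}\int_{\log n}^\infty pz^{p-1}e^{-pz\log n/C}dz\le e^{-p\log n}.
\]

For (vi), consider the posterior without observation $i$, conditioned on $\cC$. Let $q_i$ be the mass it gives to $\{|x_i^T(\beta-\bs)|>r\log^2n\}$. That measure is independent of $x_i$, so $\E[q_i]\le2e^{-\log^2n/2}$, and $\max_iq_i\le n^{-5}$ with high probability. The likelihood of observation $i$ is at most one, and it is at least $1/(4n)$ outside this set. Restoring it increases the mass to at most $8n^{-4}$. A sum over $i$ concludes.
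\end{proof}

From now on we fix data that satisfy Lemma~\ref{lem:data}.

\subsection{Analysis of one latent update}

Fix $\beta,\beta'\in\cC$, and put $\Delta=\beta-\beta'$, $K=n|\Delta|$ and $M=\sqrt{p(K+p)}$. Since $K\le2nr\log n$,
\begin{equation}\label{eq:scales}
p\le M\le K+p,\qquad \Ot(r)(K+p)=o(M),\qquad \Ot(M)=o(\sqrt{np}).
\end{equation}
Let $d_i=|x_i^T\Delta||x_i^T(\beta+\beta')|/2$. By the Cauchy--Schwarz inequality, $\sum_id_i\le CK$.

\begin{lemma}\label{lem:sums}
In a latent update from $(\beta,\beta')$,
\[
\E[U]=n\E[|\eta|a(\eta)|x^T\Delta|]+o(K),\qquad \sum_i\eta_i^2\,\V[W'_i-W_i]=n\mb^2\nu(\Delta)+o(K).
\]
\end{lemma}

\begin{proof}
Fix $z>0$. Call $i$ typical if $|\eta_i|\le z$ and both $x_i^T\beta$ and $x_i^T\beta'$ are within $\sqrt r$ of $\eta_i$. By Lemma~\ref{lem:site}, a typical index contributes $(g(\eta_i)+o(1))|x_i^T\Delta|$ to either sum, with $g$ as in Lemma~\ref{lem:data}(iv). Also $\sum_i|x_i^T\Delta|\le2K$.

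The proportion $q$ of other indices is at most $Cz^{-8}+o(1)$. For those, both the true term and $g(\eta_i)|x_i^T\Delta|$ are at most
\[
C|x_i^T\Delta|(1+\eta_i^2)\big(|\eta_i|+|x_i^T(\beta+\beta'-2\bs)|\big).
\]
By the Cauchy--Schwarz and H\"older inequalities, these bounds sum to at most $CK(q^{1/8}+\Ot(r))$. Apply Lemma~\ref{lem:data}(iv) and let $z\to\infty$.
\end{proof}

The chains run for exponentially long, so we need \eqref{eq:heur} with exponentially small failure probability. The next lemma lets us obtain this from second moments.

\begin{lemma}\label{lem:blow}
Let $D$ be a random vector with independent coordinates, of which $k$ are nonzero on average. Suppose that $\P(D\in\cA)\ge3/4$, and let $z\ge1$. With probability at least $1-4e^{-z}$, $D$ differs from some element of $\cA$ in at most $C(\sqrt{kz}+z)$ coordinates.
\end{lemma}

\begin{proof}
Let $N(D)$ be the number of nonzero coordinates. By Chebyshev's inequality, the set $\cA'=\cA\cap\{N\le k+2\sqrt k\}$ has probability at least $1/2$. The convex distance inequality \citep[Theorem 4.1.1]{Tal} states that
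\[
\P(D\in\cA')\;\P\Big(\sup_{q\ge0,\,|q|=1}\ \inf_{D'\in\cA'}\sum_iq_i1(D_i\ne D'_i)\ge w\Big)\le e^{-w^2/4}.
\]
Take $w=2\sqrt z$, and take $q$ constant on the support of $D$ and zero elsewhere. With probability at least $1-2e^{-z}$, some $D'\in\cA'$ differs from $D$ in $j\le2\sqrt{zN(D)}$ coordinates of that support. Outside the support it differs in at most $N(D')-N(D)+j$ coordinates. Finally, Bernstein's inequality gives $|N(D)-k|\le C(\sqrt{kz}+z)$ with probability at least $1-2e^{-z}$.
\end{proof}

A few latent variables will be very large during a long run. We remove their effect by a projection. For $\cL\subset\{1,\dots,n\}$, let $H$ be the orthogonal complement of $\{\bs\}\cup\{x_i:i\in\cL\}$. Write $P_H$ for the projection on $H$, and $v_H=P_Hv$. We call a latent update \emph{$\cL$-regular} if $\mu,\mu'\in\cC$ and $W_i,W'_i\le L$ for all $i\notin\cL$.

\begin{lemma}\label{lem:step}
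Fix $\cL$. Outside an event of probability at most $Ce^{-p\log n}$, an $\cL$-regular update satisfies the following.
\begin{enumerate}
\item[(a)] $\|\Sigma\|\le C/n$ and $n\mb P_H\Sigma P_H=P_H+\Ot(r)$. If $\cL=\emptyset$, then also $Q=nA+\Ot(nr)$ and $Q'-Q=\Ot(K+p)$. The same holds for $\Sigma'$ and $Q'$.
\item[(b)] $n|(\mu-\mu')_H-\rho\Delta_H|=o(\sqrt{np})$.
\end{enumerate}
If $|\cL|\le p^{1-\varepsilon/2}$, then outside a further event of probability at most $4\exp(-p^{1-\varepsilon/2})$ it also satisfies the following.
\begin{enumerate}
\item[(c)] $n|(\mu-\mu')_H|=\{\rho^2n^2|\Delta_H|^2+pn\nu(\Delta)\}^{1/2}+o(M)+\Ot(r)\,n|\mu-\mu'|$.
\item[(d)] If $\cL=\emptyset$, then $n|\mu-\mu'-R\Delta|\le CM$ and $n|(\mu-\mu'-R\Delta)^\parallel|=o(M)$, and the last term in (c) is $o(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D_i=W'_i\wedge L-W_i\wedge L$, and
\[
\tilde Q=\sum_i(W_i\wedge L)x_ix_i^T+B^{-1},\qquad \tilde E=\sum_iD_ix_ix_i^T,\qquad S=\tilde E\bs=\sum_iD_i\eta_ix_i .
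\]
Truncation changes first and second moments by less than any negative power of $n$.

\emph{Matrices.} Fix a unit vector $u$ and split the indices as in Lemma~\ref{lem:data}(ii). The $p$ largest contribute $\Ot(p)$ to $u^T(\tilde Q-\E\tilde Q)u$. By Hoeffding's inequality the others contribute $\Ot(\sqrt{np})$, except with probability $2e^{-2p\log n}$. A $1/4$-net of $9^p$ unit vectors and Lemma~\ref{lem:data}(iii) give $\tilde Q=nA+\Ot(nr)$, and likewise for the second chain. By Bernstein's inequality, $U=\Ot(K+p)$ except with probability $e^{-p\log n}$. In that case \eqref{eq:rip} gives $\tilde E=\Ot(K+p)$.

We have $Q\succeq\tilde Q$, so $\|\Sigma\|\le C/n$. For an $\cL$-regular update, $P_H(Q'-Q)=P_H\tilde E$ and $P_HQ=P_H\tilde Q=n\mb P_H+\Ot(nr)$. Multiplying the last identity on the right by $\Sigma P_H$ proves (a). Since $Q\mu=Q'\mu'$, we have
\begin{equation}\label{eq:identity}
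Q(\mu-\mu')=(Q'-Q)\bs+(Q'-Q)(\mu'-\bs).
\end{equation}
Projecting on $H$ gives
\begin{equation}\label{eq:linear}
n\mb(\mu-\mu')_H=S_H+\Ot(r)\big(K+p+n|\mu-\mu'|\big).
\end{equation}
If $\cL=\emptyset$, no projection is needed, and $nA(\mu-\mu')$ equals $S$ up to the same error.

\emph{Moments of $S$.} We have $\E[W'_i-W_i]=-m'(c_i)x_i^T\Delta$ for some $c_i$ between $x_i^T\beta$ and $x_i^T\beta'$. By \eqref{eq:series}, $m'$ is bounded and Lipschitz. Using \eqref{eq:rip} to replace $c_i$ by $\eta_i$, and then $-\eta m'(\eta)=m(\eta)-\sigma'(\eta)$, we obtain
\begin{equation}\label{eq:mean}
\sum_i\E[W'_i-W_i]\eta_ix_i=n(A-G)\Delta+\Ot(r)K .
\end{equation}
Hence $\E S=nAR\Delta+o(M)$. Let $Y=S-\E S$, with covariance matrix $\Gamma=\sum_i\V[D_i]\eta_i^2x_ix_i^T$. By \eqref{eq:rip} and Lemma~\ref{lem:sums},
\[
\|\Gamma\|=\Ot(K+p)=\Ot(M^2/p),\qquad \tr\Gamma=\mb^2pn\nu(\Delta)+o(M^2)\le CM^2 .
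\]
If $|\cL|\le p^{1-\varepsilon/2}$, then $\tr\Gamma-\tr(P_H\Gamma)\le(|\cL|+1)\|\Gamma\|=o(M^2)$. The vector $Y_H$ is a sum of independent centred vectors with squared norms $\Ot(p)$. Expanding the square gives
\[
\V[|Y_H|^2]\le(\Ot(p)+2\|\Gamma\|)\tr\Gamma=\Ot(M^4/p).
\]
If $u\in H$ is a unit vector along $\E S_H$, then $|S_H|^2=(|\E S_H|+u^TY)^2+|Y_H|^2-(u^TY)^2$. So Chebyshev's inequality shows that, with probability at least $3/4$,
\begin{equation}\label{eq:cheb}
|Y|\le CM,\qquad |Y^\parallel|=o(M),\qquad |S_H|=\{|\E S_H|^2+\tr(P_H\Gamma)\}^{1/2}+o(M).
\end{equation}

\emph{Concentration.} By \eqref{eq:rip}, changing $j$ coordinates of $D$ within $[-L,L]$ moves $S$ by $\Ot(\sqrt{j(p+j)})$. Apply Lemma~\ref{lem:blow} to the set of $D\in[-L,L]^n$ that satisfy \eqref{eq:cheb}, with $k\le CK$.

With $z=p\log n$ we get $j=\Ot(M)$, and thus $|Y|=\Ot(M)$. Together with \eqref{eq:scales}, \eqref{eq:linear} and $|\mu-\mu'|=\Ot(r)$, this proves (b).

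With $z=p^{1-\varepsilon/2}$ we get $j\le CMp^{-\varepsilon/4}$, so $S$ moves by $o(M)$. Thus \eqref{eq:cheb} holds except with probability $4e^{-z}$, and \eqref{eq:linear} gives (c). If $\cL=\emptyset$, the unprojected form of \eqref{eq:linear} first gives $n|\mu-\mu'|\le C(K+p)$, and then (d).
\end{proof}

\subsection{Exceptional events}\label{sec:exc}

We write $\Delta_t=\beta_t-\beta'_t$ and $K_t=n|\Delta_t|$. The following three facts are used repeatedly.

\emph{Exits.} Let $\zeta$ be the first time that one of $\mu_t,\mu'_t,\beta_t,\beta'_t$ lies outside $\cC$. Each chain is marginally stationary. A Gaussian distribution gives mass at most $1/2$ to a convex set that does not contain its mean, so $\P(\mu_t\notin\cC)\le2\Pi(\cC^c)$. Thus $\P(\zeta\le t)\le6(t+1)e^{-p\log n}$, and $\zeta>e^{Cp}$ with high probability for every $C$. It therefore suffices to prove upper bounds for $\tau\wedge\zeta$, and lower bounds before time $\zeta$.

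\emph{Large latent variables.} Let $s$ be $p$ or $T$. In one update of one chain, more than $s/\log^2n$ latent variables exceed $L$ with conditional probability at most $(Cne^{-L})^{s/\log^2n}\le e^{-s\log n/2}$. Consider a window of a fixed number of iterations before $\zeta$. Except with probability $Ce^{-s\log n/2}$, all its updates are $\cL$-regular for one set $\cL$ of size at most $Cs/\log^2n$. There are only $e^{o(s)}$ such sets. So in bounds on the exponential scale $s$ we may fix $\cL$. We may also assume (a) and (b) of Lemma~\ref{lem:step} throughout the window, and (c) too when $s=T$.

We call an update \emph{good} if it is $\emptyset$-regular and satisfies (a)--(d). From any state in $\cC\times\cC$, an update is good or causes an exit with probability at least $1-1/n$.

\emph{Initial distance.} We may view $\beta_0$ as the result of a stationary iteration, whose conditional covariance is at least $I_p/(Cn)$ with high probability. Since $\beta'_0$ is independent of it, $n|\Delta_0^\perp|\ge\sqrt{np}/C$ with high probability.

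\subsection{Proof of Proposition~\ref{prop:one}}

Let $\varphi,\varphi'$ be the two Gaussian densities at iteration $t$, and let $\Omega_t$ be their overlap. On the event of not meeting, $(\beta_t,\beta'_t)$ has the sub-probability density
\begin{equation}\label{eq:resid}
(1-\Omega_t)^{-1}\,(\varphi-\varphi')_+\otimes(\varphi'-\varphi)_+ .
\end{equation}
We compare with the \emph{free} process, which has the same latent update but draws the coefficients from $\varphi\otimes\varphi'$.

\emph{Lower bound.} Let $\bar\tau\le\tau$ be the first $t$ at which the chains meet or $\Omega_t>1/2$. Given the latent update, this happens with probability at most $2\Omega_t$. Before $\bar\tau$, \eqref{eq:resid} is at most $2\varphi\otimes\varphi'$.

Fix $h\ge1$ and $t>h$, and consider iterations $t-h,\dots,t$. Fix $\cL$ as in Section~\ref{sec:exc} with $s=p$, so that $\dim H=p-o(p)$. Let $\mathcal{G}$ be the event that these updates start in $\cC\times\cC$, are $\cL$-regular, and satisfy (a) and (b). Then
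\[
\P(\bar\tau=t,\mathcal{G})\le2^{h+1}\sup\E^{\mathrm{free}}[\Omega_t1_{\mathcal{G}}],
\]
where the supremum is over the state at time $t-h-1$.

In the free process, the vectors $Z_j=(P_H\Sigma_jP_H)^{-1/2}(\beta_j-\mu_j)_H$ and their primed versions are independent standard Gaussian vectors on $H$. Put $\alpha_j=\sqrt{n\mb}(\mu_j-\mu'_j)_H$. On $\mathcal{G}$, (a) and (b) give $\alpha_{j+1}=\rho(\alpha_j+Z_j-Z'_j)+o(\sqrt p)$. Hence $\alpha_t=g+o(\sqrt p)$, where $g$ is Gaussian on $H$ with some mean and with covariance $v_hP_H$, for $v_h=2\sum_{j=1}^h\rho^{2j}$.

Projecting both densities on the direction of $\alpha_t$ and using (a), we get
\[
\Omega_t\le2\exp\{-(1-o(1))|\alpha_t|^2/8\}.
\]
Whatever the mean of $g$, we have $\E[e^{-w|g|^2}]\le(1+2wv_h)^{-\dim H/2}$ for $w>0$. Therefore, uniformly in $t>h$,
\[
\P(\bar\tau=t<\zeta)\le\exp\{-\tfrac p2\log(1+v_h/4)+o(p)\}.
\]
As $h\to\infty$, $\frac12\log(1+v_h/4)\to\Lambda_1$. The times $2\le t\le h$ are covered by the same bound with $h=1$. Also $\E[\Omega_1]\to0$, by (b) and the bound on the initial distance. Summing over $t$ shows that $\P(\tau\le e^{\lambda p})\to0$ for $\lambda<\Lambda_1$.

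\emph{Upper bound.} In the free process, mark iteration $t$ with probability
\[
1-(1-\varphi'/\varphi)_+(\beta_t)\,(1-\varphi/\varphi')_+(\beta'_t).
\]
Given the latent update, a mark has probability $1-(1-\Omega_t)^2\in[\Omega_t,2\Omega_t]$. The density of an unmarked pair is at most \eqref{eq:resid}. Decomposing according to the first mark or exit gives, from any state in $\cC\times\cC$,
\begin{equation}\label{eq:marks}
\P(\tau\wedge\zeta\le h+1)\ge\tfrac12\P^{\mathrm{free}}(\text{a mark or an exit by time }h+1).
\end{equation}

Take $h=\lceil\log n\rceil$. Generate the free process as $\beta_j=\mu_j+\Sigma_j^{1/2}Z_j$ and $\beta'_j=\mu'_j+\Sigma_j'^{1/2}Z'_j$, now with standard Gaussian vectors on $\mathbb{R}^p$ drawn in advance for $j\le h$. Conditionally on these vectors, with probability $1-o(1)$, either there is an exit or all $h+1$ updates are good. In the absence of an exit, (a) and (d) give
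\[
\alpha:=(nA)^{1/2}(\mu_{h+1}-\mu'_{h+1})=g+o(\sqrt p),\qquad g=\sum_{j=1}^hR^j(Z_{h+1-j}-Z'_{h+1-j}).
\]
Here the errors sum geometrically, and the initial state contributes $\|R\|^h\Ot(\sqrt p)$.

On the ball of radius $2r\log n$ around $\bs$, replacing $Q$ and $Q'$ by $nA$ changes the two log-densities by $\Ot(rp)=o(p)$. Each new density has mass at most $e^{-p\log n}$ outside that ball. The overlap of the new densities is $2\Phi(-|\alpha|/2)$, where $\Phi$ is the standard Normal distribution function. So
\[
\Omega_{h+1}\ge\exp\{-|\alpha|^2/8-o(p)\}-e^{-p\log n}.
\]
The vector $g$ is centred. Its covariance has $p-1$ eigenvalues equal to $v_h\to2\rho^2/(1-\rho^2)$, and one bounded eigenvalue. Taking expectations, the right side of \eqref{eq:marks} is at least $e^{-(\Lambda_1+o(1))p}$. Repeating over blocks of $h+1$ iterations proves the upper bound.

\emph{Plateau.} For $t$ in the stated range, $\P(\tau\wedge\zeta\le t)\to0$. Apply \eqref{eq:marks} from time $t-h-1$. It shows that the free process started there has no mark and no exit up to time $t$, with high probability. Since unmarked paths are dominated by those of the coupled chains, the two processes are at total variation distance $o(1)$. In the free process, with high probability,
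\[
(nA)^{1/2}\Delta_{t-1}=\sum_{j=0}^{h-1}R^j(Z_{t-1-j}-Z'_{t-1-j})+o(\sqrt p).
\]
Hence $n\mb|\Delta_{t-1}^\perp|^2/p\to2/(1-\rho^2)$ and $n|\Delta_{t-1}^\parallel|^2/p\to0$ in probability. Lemma~\ref{lem:sums} gives the conditional mean of $U_t$, and its conditional variance is at most that mean. \qed

\subsection{Proof of Proposition~\ref{prop:two}}\label{sec:pf2}

Put $K_\star=k_\star p$ and $\Theta=\mb K_\star^2/n=\mb k_\star^2T$, so that $\Lambda_2T=J(\rho)\Theta/8$.

\emph{A deterministic claim.} Let $0<\delta_1\le\delta<1/4$. There is an integer $h$ with the following property. Suppose that $k_0,\dots,k_h\in[\delta_1,1]$, that $k_h\le2\delta$, and that $k_j\ge f(k_{j-1})-\xi_j$ with $\xi_j\ge0$. Then $\sum_j\xi_j^2\ge J(\rho)-3\delta$. The same holds for shorter sequences that start at $1$.

To see this, we may assume that $\sum_j\xi_j^2\le1$. The map $f$ is continuous and increasing, with $f(k)>k$ on $(0,1)$. So there are $h_1$ and $\xi_\star>0$ such that $h_1$ consecutive steps with $\xi_j\le\xi_\star$ bring the sequence above $1-\delta$. At most $\xi_\star^{-2}$ steps have $\xi_j>\xi_\star$, so such a run exists if $h$ is large. Keep the sequence from the end of that run onwards, prepend $1$ and append $0$. The two new steps cost at most $\delta^2+f(2\delta)^2\le3\delta$, which proves the claim.

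\emph{Part (i).} Let $\tau_\delta\le\tau$ be the first $t$ with $K_t<\delta K_\star$. Fix $\cL$ as in Section~\ref{sec:exc} with $s=T$, and define the norm
\[
\|v\|_\cL=\frac n{K_\star}\Big(|v_H|+\frac{|v|}{\log n}\Big).
\]
Its second term absorbs the last error in (c), so that
\begin{equation}\label{eq:push}
K_\star\|\mu-\mu'\|_\cL\ge\{\rho^2n^2|\Delta_H|^2+pn\nu(\Delta)\}^{1/2}-o(M).
\end{equation}
We bound the right side in three ways. Since $n\nu(\Delta)\ge K/C$, there is a constant $C_0$ such that it exceeds $K_\star$ whenever $K\ge C_0p$. For the same reason it exceeds $f(\delta_1)K_\star$ whenever $K\ge\delta K_\star$, for some $\delta_1\in(0,\delta]$. Finally, if $K\le C_0p$, then $n|\Delta_H|/K_\star=\|\Delta\|_\cL-o(1)$. Using $\nu(\Delta)\ge b|\Delta_H|$ and $bp=(1-\rho^2)K_\star$, it is then at least $(f(\|\Delta\|_\cL)-o(1))K_\star$.

Let $k_j$ be $\|\Delta_j\|_\cL$ clipped to $[\delta_1,1]$. We have shown that $\|\mu_j-\mu'_j\|_\cL\ge f(k_{j-1})-o(1)$ at every $\cL$-regular update $j\le\tau_\delta$ that satisfies (c).

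Choose a linear form $\ell\le\|\cdot\|_\cL$ with equality at $\mu_j-\mu'_j$. It can be taken as $\ell(v)=n(u+u'/\log n)^Tv/K_\star$, with unit vectors $u\in H$ and $u'$. By (a), given the latent update, $\ell(\beta_j-\mu_j)$ and $\ell(\beta'_j-\mu'_j)$ are centred Gaussian variables with variances at most $(1+o(1))/\Theta$. Let $\xi_j$ be the sum of their absolute values. Set $\xi_j=0$ if the update is not $\cL$-regular or violates (a). For every coupling of the coefficients,
\[
\P(\xi_j>z\mid\text{past})\le4\exp\{-(1-o(1))\Theta z^2/8\}.
\]
Hence $\E[\exp\{(1-\delta)\Theta\xi_j^2/8\}\mid\text{past}]$ is bounded by a constant that depends on $\delta$. Moreover $\|\Delta_j\|_\cL\ge\ell(\Delta_j)\ge\|\mu_j-\mu'_j\|_\cL-\xi_j$ at the updates we consider, so
\[
k_j\ge f(k_{j-1})-\xi_j-o(1).
\]

Suppose that $\tau_\delta=t<\zeta$ and $K_0\ge\sqrt{np}/C$. Then $k_0=1$ and $k_t\le2\delta$. By the claim, the squares of the last $h\wedge t$ values of $\xi_j$ sum to at least $J(\rho)-4\delta$. Markov's inequality and the union bound over $\cL$ show that this event has probability at most
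\[
\exp\{-(1-\delta)(J(\rho)-4\delta)\Theta/8+o(T)\},
\]
uniformly in $t$. Given $\lambda<\Lambda_2$, choose $\delta$ small and sum over $t$ to obtain
\begin{equation}\label{eq:stay}
\P(\tau_\delta\le e^{\lambda T})\to0 .
\end{equation}

\emph{Reflection steps.} For symmetric matrices whose eigenvalues are at least $n/C$, we have
\begin{equation}\label{eq:sqrt}
\|Q^{-1/2}-Q'^{-1/2}\|\le Cn^{-3/2}\|Q-Q'\|,
\end{equation}
in both the operator and the Frobenius norm. This follows from the formula $Q^{-1/2}=\pi^{-1}\int_0^\infty(Q+z)^{-1}z^{-1/2}dz$. Without an exit, $|Z|=\Ot(\sqrt p)$. So a good update followed by \eqref{eq:refl} gives
\begin{equation}\label{eq:rstep}
n\Delta_j=n(\mu_j-\mu'_j)+2(e^TZ)\,n\Sigma_j'^{1/2}e+o(M).
\end{equation}
By (d), there is a constant $\rho_1<1$ such that
\begin{equation}\label{eq:drift}
K_j\le\rho_1K_{j-1}+Cp+C\sqrt n\,|e^TZ| .
\end{equation}
The overlap of two distributions is at least $\frac12e^{-\mathrm{KL}}$, where KL is their Kullback--Leibler divergence \citep[Lemma 2.6]{Tsy}. So after a good update, an attempt to meet succeeds with probability at least
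\begin{equation}\label{eq:kl}
\tfrac12\exp\{-Cn|\mu-\mu'|^2-\Ot(p(K+p)^2/n^2)\}.
\end{equation}

\emph{Part (ii).} Start anywhere in $\cC\times\cC$ and run $\lceil\log^{3/2}n\rceil$ iterations. With probability $1-o(1)$, either there is an exit, or all updates are good and are followed by reflections with $|e^TZ|\le\log n$. Consider the latter case, and note that $\sqrt n\log n=o(p)$. By \eqref{eq:drift}, $K\le Cp$ after the first third of the run. By (d) and \eqref{eq:rstep}, $n|\Delta^\parallel|=o(p)$ after the second third. In the last third, (c) gives $K_j/K_\star=f(K_{j-1}/K_\star)+o(1)$. Since $f(k)<k$ for $k>1$, the run ends with
\[
K\le(1+o(1))K_\star,\qquad n|\Delta^\parallel|=o(p).
\]
If $K\ge\delta K_\star$ throughout, it ends with $K=(1+o(1))K_\star$. Applying this to the run that ends at time $t-1$, the statement on $U_t$ follows from \eqref{eq:stay} and Lemma~\ref{lem:sums}.

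Now fix a path $1=k_0,\dots,k_h=0$. After the run, we steer the chains along it. Suppose that $K\le(k_{j-1}+o(1))K_\star$ and $n|\Delta^\parallel|=o(p)$. A good update gives $n|\mu-\mu'|\le(f(k_{j-1})+o(1))K_\star$ and $n|(\mu-\mu')^\parallel|=o(p)$. Let $\theta\in[0,1]$ be the smallest number such that $(1-\theta)n|\mu-\mu'|\le k_jK_\star$, and put $z=\theta\sqrt{n\mb}\,|\mu-\mu'|/2$.

If the next step is a reflection with $|e^TZ+z|\le1$, then (a), \eqref{eq:sqrt} and \eqref{eq:rstep} give $n\Delta=(1-\theta)n(\mu-\mu')+o(p)$. The hypothesis then holds with $k_j$ in place of $k_{j-1}$. Such a step has probability at least $e^{-z^2/2}/C$, and
\[
z^2/2\le\{(f(k_{j-1})-k_j)_+^2+o(1)\}\,\Theta/8 .
\]
At the end of the path $K=o(p)$, and one more good update gives $n|\mu-\mu'|=o(p)$. By \eqref{eq:kl} and $p^3/n^2=r^2T$, an attempt is then made and succeeds with probability $e^{-o(T)}$.

Choose a nearly optimal path. For every $\lambda>\Lambda_2$, a meeting or an exit then occurs within $\log^2n$ iterations with probability at least $e^{-\lambda T}$, from any state in $\cC\times\cC$. Repeating over blocks proves the upper bound, and part (i) supplies the lower bound.

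\emph{Part (iii).} Here $p\le\sqrt n$. With probability at least $1/C$, the first attempt occurs between iterations $\log^2n$ and $2\log^2n$. Condition on its time. By \eqref{eq:drift} and Markov's inequality, with probability at least $1/2$, either there has been an exit, or all updates are good and $K\le C\sqrt n$ just before the attempt. In the latter case \eqref{eq:kl} is at least $1/C$. So each block of $\lceil2\log^2n\rceil$ iterations contains a meeting or an exit with probability at least $1/C$. \qed

\emph{Other maximal couplings of the latent variables.} Under any maximal coupling, the variables have the same sub-probability densities $(g_\theta-g_{\theta'})_\pm$ on $\{W\ne W'\}$. So the bounds by $Cd$ in Lemma~\ref{lem:site} still hold. On that event $W$ and $W'$ lie on opposite sides of the point $w_0$ where the densities cross, so $(W-W')^2\ge(W-w_0)^2+(W'-w_0)^2$. Since $w_0\to m(c_0)$, we get $\liminf\E[(W-W')^2]/d\ge\E|V|^3$. With $\E|V|^3$ in place of $\psi$, the second formula of Lemma~\ref{lem:sums} and Lemma~\ref{lem:step}(c) therefore hold as lower bounds. This is all that \eqref{eq:push} requires.

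\subsection{Proof of Proposition~\ref{prop:three}}

The set $\cC_\infty$ is convex. By Lemma~\ref{lem:data}(vi) and the argument of Section~\ref{sec:exc}, with high probability all coefficients and conditional means lie in $\cC_\infty$ during the first $C\log n$ iterations. With high probability we also have $Q,Q'=nA+\Ot(nr)$ at these iterations, since the proof of this bound involves one chain at a time. We stop the process if any of these conditions fails.

Let $\beta,\beta'\in\cC_\infty$, and now put $D=W'-W$ without truncation. Common Exponential variables in \eqref{eq:series} would give $\E[D_i^2]\le Cd_i^2$. Inversion minimizes the mean squared difference among all couplings, so it satisfies the same bound. On $\cC_\infty$ we have $d_i=\Ot(|x_i^T\Delta|)$, and thus $\E|D|^2=\Ot(K^2/n)$.

The first term on the right of \eqref{eq:identity} has mean \eqref{eq:mean}. Its total variance is at most $\Ot(p)\,\E|D|^2=\Ot(r^2K^2)$. The second term has norm at most
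\[
\|X\|\,|D|\,\|X(\mu'-\bs)\|_\infty=\Ot(r\sqrt n)\,|D| .
\]
Finally $\|Q-Q'\|_F\le\|X\|\,\|\mathrm{diag}(D)X\|_F\le C\sqrt{np}\,|D|$. By \eqref{eq:sqrt}, the conditional mean of $n|(\Sigma^{1/2}-\Sigma'^{1/2})Z|$ given the latent variables is at most $Cr\sqrt n\,|D|$. Combining these bounds, an iteration with common random numbers satisfies
\[
\E[K_j\,1(\text{not stopped})\mid\text{past}]\le(\|R\|+o(1))K_{j-1}.
\]
Since $K_0\le n$, Markov's inequality shows that $K$ falls below $1/n$ within $C\log n$ iterations, with high probability. At the next iteration all latent variables match with probability at least $1-C/n$, by Lemma~\ref{lem:site}. The coefficients then match as well. \qed

\end{document}
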